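\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}

\title{Fair Clustering with Multiple Colors below $\alpha+2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering of colored points is fair if each cluster contains equally many points of every color. B\"ohm, Fazzone, Leonardi and Schwiegelshohn showed that an $\alpha$-approximation for unconstrained $(k,p,q)$-clustering yields an $(\alpha+2)$-approximation for the fair problem with any number of colors. For fair $k$-median, progress since then has come from lowering $\alpha$.

We improve the reduction itself. For Euclidean $k$-median and $\alpha\le 7/4$ we obtain the ratio
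\[
\alpha+2-\frac{7(\alpha-1)^2}{8(2\alpha-1)}+\varepsilon .
\]
With the best known $\alpha$, this lowers the approximation ratio of fair Euclidean $k$-median from $3.720$ to $3.534$. The clustering is exactly fair and has at most $k$ centers. The dimension, the number of colors and $k$ are all part of the input. More generally, we obtain a ratio strictly below $\alpha+2$ for all $\alpha>1$, $1\le p<\infty$ and $1<q<\infty$.
\end{abstract}

\section{Introduction}

In center-based clustering, every point is normally served by its closest center. If the points describe people, the resulting clusters may be strongly correlated with a protected attribute. Chierichetti, Kumar, Lattanzi and Vassilvitskii~\cite{CKLV} proposed to treat the attribute as a color and to require balanced clusters. They gave constant factor approximations for two colors.

B\"ohm, Fazzone, Leonardi and Schwiegelshohn~\cite{BFLS} extended this to any number of equally large color classes. They cluster one color with an $\alpha$-approximation algorithm and attach the other colors by min-cost matchings, which gives the ratio $\alpha+2$. The two summands have different sources: $\alpha$ pays for the choice of centers, and $2$ pays for transport between colors. We ask whether an algorithm has to pay both in full.

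\subsection{Our Contribution}

We show that in $\ell_q$ spaces with $1<q<\infty$ it does not.

\begin{theorem}[Informal, see Theorems~\ref{thm:main}, \ref{thm:p} and~\ref{thm:q}]
Let $\alpha>1$, $1\le p<\infty$ and $1<q<\infty$. An $\alpha$-approximation for unconstrained $(k,p,q)$-clustering yields an approximation for fair $(k,p,q)$-clustering whose ratio is smaller than $\alpha+2$ by a constant independent of the number of colors. In particular, fair Euclidean $k$-median admits a polynomial time $3.534$-approximation.
\end{theorem}

The main case is $k$-median, that is, $p=1$. Here the reduction needs a new step, since without it the ratio $\alpha+2$ is approached already on the line (Remark~\ref{rem:line}). The new step is to improve the centers by local search before making the clusters fair. We prove that a local optimum can cost noticeably more than the fair optimum only if transport between the colors is cheap. For $p>1$, a short argument based on a known moment inequality suffices.

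Our results do not cover $k$-center, the norms $q\in\{1,\infty\}$, or general metrics. For $p=1$ the gain vanishes as $\alpha\to1$, and for $p=1$, $q\ne2$ we assume that the candidate centers are listed in the input.

\subsection{Related work}

\paragraph{Fair Clustering}
Bera et al.~\cite{BCFN} and Bercea et al.~\cite{Bercea} handle general bounds on the proportions of the colors, but allow an additive violation. Without violations, such constraints have been treated in time exponential in $k$~\cite{BFS} or with superconstant ratios~\cite{DMV}. For Euclidean $k$-means, the reduction has been studied further by Song et al.~\cite{SMYD} and Cheng et al.~\cite{CMSD}. The latter turn a $\rho$-approximation into a $(2\rho+1+\varepsilon)$-approximation with fractional assignments. Their arguments use the centroid identity, which is specific to squared distances. For exactly balanced $k$-median with an unbounded number of colors, we know of no earlier polynomial time guarantee better than the $\alpha+2$ of~\cite{BFLS}.

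\paragraph{Unconstrained $k$-Median and Local Search}
A recent preprint~\cite{OpenAI} gives a deterministic $(1+2/e+\varepsilon)$-approximation for metric $k$-median. Byrka et al.~\cite{Byrka} give a randomized $1.71955$-approximation in Euclidean spaces. Together with~\cite{BFLS}, the latter yields the ratio $3.71955$ for fair Euclidean $k$-median, which is the bound we improve.

Multi-swap local search was analyzed by Arya et al.~\cite{Arya}, and we use the test swaps of Gupta and Tangwongsan~\cite{GT}. Starting local search from the output of another algorithm, and playing the two guarantees against each other, is an idea used by Cohen-Addad, Grandoni, Lee and Schwiegelshohn~\cite{CGLS}. Letting one color dictate the cluster sizes, and trying every color, is the idea of~\cite{BFLS}. Our main new ingredient is Lemma~\ref{lem:geometry}, which charges the loss of local search to savings in the fair assignment.

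\subsection{Preliminaries and Problem Definition}

The input is a multiset $A=\biguplus_{i=1}^{\ell}A^{(i)}$ of points in $\mathbb{R}^d$, where $A^{(i)}$ consists of the $n$ points of color $i$. Centers are chosen from a set $F\subseteq\mathbb{R}^d$. Unless stated otherwise, $F$ is finite and part of the input; $F=A$ is one example. Corollary~\ref{cor:main} treats $F=\mathbb{R}^d$.

A $k$-clustering is a map $f:A\to F$ with at most $k$ values, and its clusters are the nonempty preimages. Its $(k,p,q)$-cost is $(\sum_{a\in A}\|a-f(a)\|_q^p)^{1/p}$. Euclidean $k$-median is the case $p=1$, $q=2$. A clustering is \emph{fair} if every cluster $C$ contains exactly $|C|/\ell$ points of each color. We omit the subscript $q$ and assume that distances can be evaluated exactly.

Fix an optimal fair clustering. We write $\OPT$ for its cost, $\mathcal{C}$ for its clusters, and $o(a)$ for the center serving $a$. Given a multiset $S$ of $k$ centers, let $s(y)$ be the element of $S$ closest to a point $y$, with ties broken by a fixed order. For $a\in A$ define
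\[
r_a=\|a-o(a)\|,\qquad t_a=\|a-s(a)\|,\qquad
u_a=\bigl(\|a-s(o(a))\|-\max\{r_a,t_a\}\bigr)^+ ,
\]
where $z^+=\max\{z,0\}$. We call $u_a$ the \emph{detour} of $a$. Finally, let $T=\sum_a t_a$ and $U=\sum_a u_a$. For $p=1$, we have $\OPT=\sum_a r_a$, and $T$ is the unconstrained cost of $S$.

\section{Approximate Fair $k$-Median in Euclidean Spaces}

\begin{theorem}\label{thm:main}
Let $1\le\alpha\le7/4$ and fix $\varepsilon\in(0,1)$. Given an $\alpha$-approximation for unconstrained Euclidean $k$-median, Algorithm~\ref{alg:main} computes a fair $k$-clustering of cost at most
\[
\left(\alpha+2-\frac78\cdot\frac{(\alpha-1)^2}{2\alpha-1}+\varepsilon\right)\OPT .
\]
It calls the given algorithm once, and otherwise runs in deterministic polynomial time.
\end{theorem}

\begin{algorithm}
\caption{Reduction with Local Search}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A=\biguplus_{i=1}^{\ell}A^{(i)}$, $F$, $k$, $\varepsilon$
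\STATE $\delta\leftarrow\varepsilon/(\alpha+2)$ and $\tau\leftarrow\lceil1/\delta\rceil$
\STATE $S\leftarrow$ an $\alpha$-approximate unconstrained solution for all of $A$, padded to $k$ centers
\WHILE{replacing at most $\tau$ centers by elements of $F$ gives unconstrained cost below $(1-\delta/k)T$}
\STATE perform the replacement
\ENDWHILE
\FOR{$i\in\{1,\ldots,\ell\}$}
\STATE $n_s\leftarrow|\{a\in A^{(i)}:s(a)=s\}|$ for every $s\in S$
\FOR{$j\in\{1,\ldots,\ell\}$}
\STATE compute a cheapest assignment of $A^{(j)}$ to $S$ in which each $s$ receives $n_s$ points
\ENDFOR
\STATE let $f_i$ be the union of these $\ell$ assignments
\ENDFOR
\STATE output the cheapest of $f_1,\ldots,f_\ell$
\end{algorithmic}
\end{algorithm}

The proof has three steps. First, the output costs no more than sending each point $b$ to $s(a)$, where $a$ is a random member of the optimal cluster of $b$. The triangle inequality $\|b-s(a)\|\le r_b+r_a+t_a$ then recovers the ratio $\alpha+2$. Second, local search guarantees that $T$ is at most about $\OPT+U$, so a large $T$ forces large detours. Third, we consider an optimal cluster in which detours occur at some distance scale. Its center is then far from $S$ at that scale. If many points of the cluster lie away from the center, the triangle inequality has slack on average. If few do, the remaining points contribute much more to $T$ than the cluster contributes to $U$, and the bound $T\le\alpha\OPT$ limits how often this can happen.

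We state the first step for all $p$ and $q$, for use in Section~\ref{sec:other}. Throughout, $\E_C$ denotes expectation over independent uniformly random points $a,b\in C$.

\begin{lemma}\label{lem:assign}
Let $1\le p<\infty$ and let $S$ be any multiset of $k$ centers. The clustering that Algorithm~\ref{alg:main} computes from $S$ is fair, and the $p$-th power of its cost is at most
\[
\sum_{C\in\mathcal C}|C|\cdot\E_C\|b-s(a)\|^p .
\]
\end{lemma}

\begin{proof}
In $f_i$, center $s$ receives $n_s$ points of every color, so $f_i$ is fair. Fix $i$ and $j$. For each $C\in\mathcal C$, $a\in C\cap A^{(i)}$ and $b\in C\cap A^{(j)}$, send an $\ell/|C|$ fraction of $b$ to $s(a)$. Since $C$ has $|C|/\ell$ points of each color, every $b\in A^{(j)}$ is fully assigned, and every $a\in A^{(i)}$ brings one unit to $s(a)$. This is a fractional solution of the transportation problem for the pair $(i,j)$. That problem has an integral optimum, so
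\[
\sum_{b\in A}\|b-f_i(b)\|^p\le\sum_{C\in\mathcal C}\frac{\ell}{|C|}\sum_{a\in C\cap A^{(i)}}\sum_{b\in C}\|b-s(a)\|^p .
\]
Averaging over $i$ proves the lemma.
\end{proof}

The second step refines the usual analysis of local search: a point moves to its newly opened optimal center only if this helps it or its current center is closed.

\begin{lemma}\label{lem:local}
Let $p=1$, in any norm. After the local search, $T\le\alpha\OPT$ and $T\le(1+\varepsilon)\OPT+U$.
\end{lemma}

\begin{proof}
The first bound holds because the unconstrained optimum is at most $\OPT$ and local search only lowers $T$.

For the second, pad the optimal centers to a multiset $O$ of size $k$, and regard the elements of $O$ and $S$ as distinct objects. For $s\in S$ let $O_s=\{o\in O:s(o)=s\}$, and call $s$ \emph{free} if $O_s=\emptyset$. Since $|O|=|S|$, the free centers can be partitioned into sets $Z_s$ of size $|O_s|-1$, one for each center $s$ that is not free. For each such $s$ we define weighted swaps as in~\cite{GT}.
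\begin{itemize}
\item If $|O_s|\le\tau$, close $\{s\}\cup Z_s$ and open $O_s$, with weight $1$.
\item Otherwise, for every $z\in Z_s$ and $o\in O_s$, close $z$ and open $o$, with weight $1/(|O_s|-1)$.
\end{itemize}
Each $o\in O$ is opened with total weight $1$, so the weights sum to at most $k$. Each center of $S$ is closed with total weight at most $1+1/\tau\le1+\delta$. Moreover, a swap that closes $s(o)$ also opens $o$.

Fix $a\in A$ and put $v_a=\|a-s(o(a))\|$. Then
\[
t_a\le v_a\le r_a+\|o(a)-s(a)\|\le2r_a+t_a .
\]
Let $w\in[0,1]$ be the total weight of the swaps that both open $o(a)$ and close $s(a)$. These change the cost of $a$ by at most $r_a-t_a$. The other swaps that open $o(a)$ have weight $1-w$ and change it by at most $\min\{0,r_a-t_a\}$. The other swaps that close $s(a)$ have weight at most $1+\delta-w$. They leave $s(o(a))$ open, so they change it by at most $v_a-t_a$. No remaining swap increases the cost of $a$. Hence its weighted change is at most
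\begin{align*}
&w(r_a-t_a)+(1-w)\min\{0,r_a-t_a\}+(1+\delta-w)(v_a-t_a)\\
&\qquad=r_a-t_a+(1-w)\bigl(v_a-\max\{r_a,t_a\}\bigr)+\delta(v_a-t_a)\\
&\qquad\le(1+2\delta)r_a-t_a+u_a .
\end{align*}
Every swap changes the total cost by at least $-\delta T/k$. Summing over $a$ therefore gives $-\delta T\le(1+2\delta)\OPT-T+U$. The claim follows from $T\le\alpha\OPT$ and $(\alpha+2)\delta=\varepsilon$.
\end{proof}

The third step is an inequality for a single cluster. It holds for every $S$.

\begin{lemma}\label{lem:geometry}
Let $q=2$, $c=7/8$ and $0\le x\le3/10$. Put $\kappa=cx^2$ and $\lambda=2cx-cx^2$. Then every $C\in\mathcal C$ satisfies
\begin{equation}\label{eq:cluster}
\E_C\|b-s(a)\|\le2\,\E_C\,r_a+(1+\kappa)\,\E_C\,t_a-\lambda\,\E_C\,u_a .
\end{equation}
\end{lemma}

\begin{proof}
Write $\E$ for $\E_C$, move the center of $C$ to the origin, and let $R=\|s(0)\|/2$. If $R=0$, all detours in $C$ vanish and \eqref{eq:cluster} follows from the triangle inequality. So let $R>0$. Write $\hat y=y/\|y\|$, where $\hat0$ is an arbitrary unit vector. Let $e$ and $e_a$ be the unit vectors in the directions of $s(0)$ and $s(a)$, and let $\bar r_a=\min\{r_a,R\}$.

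\medskip\noindent\emph{Pointwise bounds.}
Every $y\in S$ has $\|y\|\ge2R$. The path from $b$ through $\bar r_b\hat b$ and $2\bar r_b\hat y$ to $y$ shows that
\begin{equation}\label{eq:path}
\|b-y\|\le r_b+\|y\|-\bar r_b\bigl(3-\|\hat b-2\hat y\|\bigr).
\end{equation}
Since $t_a\ge2R-r_a$, distinguishing the cases $r_a\ge R$ and $r_a<R$ gives
\begin{equation}\label{eq:t}
t_a\ge2(R-\bar r_a)\qquad\text{and}\qquad\max\{r_a,t_a\}\ge r_a+2(R-\bar r_a).
\end{equation}
Apply \eqref{eq:path} to the point $a$ and $y=s(0)$, and subtract the second bound in \eqref{eq:t}. As $\|\hat a-2e\|\ge1$, we obtain
\begin{equation}\label{eq:u}
u_a\le\bar r_a\bigl(\|\hat a-2e\|-1\bigr).
\end{equation}
Next, $t_a\ge\langle s(a)-a,e_a\rangle=\|s(a)\|-r_a\langle\hat a,e_a\rangle$, and therefore $\|s(a)\|\le t_a+r_a-\bar r_a(1-\langle\hat a,e_a\rangle)$. Inserting this into \eqref{eq:path} with $y=s(a)$ gives
\begin{equation}\label{eq:gain}
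\|b-s(a)\|\le r_b+r_a+t_a-\bar r_b\bigl(3-\|\hat b-2e_a\|\bigr)-\bar r_a\bigl(1-\langle\hat a,e_a\rangle\bigr).
\end{equation}

\medskip\noindent\emph{Reduction to one scale.}
For $\rho\in(0,R)$, let $I_a$ be the indicator of $r_a>\rho$, and let $h=\E I_a$. Then $\bar r_a=\int_0^RI_a\,d\rho$. By \eqref{eq:t}, \eqref{eq:u} and \eqref{eq:gain}, the right side of \eqref{eq:cluster} minus its left side is at least $\int_0^RP\,d\rho$, where
\[
P=\E\Bigl[I_b\bigl(3-\|\hat b-2e_a\|\bigr)+I_a\bigl(1-\langle\hat a,e_a\rangle\bigr)\Bigr]
+2\kappa(1-h)-\lambda\,\E\Bigl[I_a\bigl(\|\hat a-2e\|-1\bigr)\Bigr].
\]
We fix $\rho$ and show that $P\ge0$. Let $m=\E[I_a\hat a]$ and $z=h-\|m\|\ge0$. We use the inequality $\sqrt g\le g/(2\beta)+\beta/2$, valid for $g\ge0$ and $\beta>0$. With $\beta=3$ and $\beta=2$, it gives for unit vectors $v,v'$
\begin{equation}\label{eq:tangent}
\|v-2v'\|\le\tfrac73-\tfrac23\langle v,v'\rangle
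\qquad\text{and}\qquad
\|v-2v'\|\le\tfrac94-\langle v,v'\rangle .
\end{equation}
By the first of these, the last expectation in $P$ is at most $\frac43h+\frac23\|m\|=2h-\frac23z$.

For the first expectation in $P$, condition on $a$. If $I_a=0$, the first bound in \eqref{eq:tangent} shows that the conditional expectation is at least $\frac23h+\frac23\langle m,e_a\rangle\ge\frac23z$. If $I_a=1$, the second bound shows that it is at least
\[
\tfrac34h+\langle m,e_a\rangle+1-\langle\hat a,e_a\rangle\ge\tfrac34h+1-\|\hat a-m\| .
\]
From now on let $\beta=1-x$. Since $\E[I_a\|\hat a-m\|^2]=h-(2-h)\|m\|^2$, we have
\[
\E\bigl[I_a(1-\|\hat a-m\|)\bigr]\ge h-\frac{h-(2-h)\|m\|^2}{2\beta}-\frac{\beta h}{2}
=\frac{(2-h)(h-z)^2-hx^2}{2\beta}.
\]
Collecting terms,
\begin{equation}\label{eq:P}
P\ge\tfrac34h^2+\frac{(2-h)(h-z)^2-hx^2}{2\beta}+\tfrac23(1-h+\lambda)z-2(\lambda+\kappa)h+2\kappa .
\end{equation}

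\medskip\noindent\emph{The scalar inequality.}
Put $y=h-x$, $w=y/\beta\le1$ and $\xi=x/\beta\le3/7$. We have the identities
\begin{align*}
-2(\lambda+\kappa)h+2\kappa&=\tfrac74y^2-\tfrac74h^2,\\
(2-h)h^2-hx^2&=2\beta h^2-hy^2,\\
h(2-h)&=x(2-x)+2\beta y-y^2 .
\end{align*}
Together with $h/\beta=\xi+w$ and $(2-h)/\beta=2+\xi-w$, they turn \eqref{eq:P} into
\begin{equation}\label{eq:P2}
P\ge\tfrac12\bigl(\tfrac72-\xi-w\bigr)y^2+\tfrac12(2+\xi-w)z^2-\bigl(\tfrac83-w\bigr)yz+Bz,
\end{equation}
where
\[
B=\tfrac23(1+\lambda-x)-\frac{x(2-x)}{1-x}.
\]
Both $\lambda-x=\frac34x-\frac78x^2$ and $x(2-x)/(1-x)$ increase on $[0,\frac3{10}]$. Hence $B\ge\frac23-\frac9{20}>\frac16$ for $x\le\frac15$, and $B\ge\frac23\cdot1.115-\frac{51}{70}>0$ for $\frac15\le x\le\frac3{10}$.

If $y\le0$, all four terms in \eqref{eq:P2} are nonnegative. So let $y>0$, which implies $0<w\le1$ and $y\le1$. By the AM--GM inequality, the first two terms sum to at least $yz\sqrt Q$, where
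\[
Q=\bigl(\tfrac72-\xi-w\bigr)(2+\xi-w)=7-\tfrac{11}2w+w^2+\xi\bigl(\tfrac32-\xi\bigr).
\]
If $x\ge\frac15$, then $\frac14\le\xi\le\frac37$, so $\xi(\frac32-\xi)\ge\frac5{16}$. It follows that
\[
Q-\bigl(\tfrac83-w\bigr)^2\ge\tfrac5{16}-\tfrac19-\tfrac w6\ge\tfrac5{16}-\tfrac5{18}>0,
\]
and $P\ge0$. If $x\le\frac15$, then $Bz\ge yz/6$, so the last two terms in \eqref{eq:P2} sum to at least $-(\frac52-w)yz$. Since $Q-(\frac52-w)^2\ge\frac34-\frac w2>0$, we again have $P\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=7/8$ and $x=(\alpha-1)/(2\alpha-1)$. Since $\alpha\le7/4$, we have $x\le3/10$. Take $\kappa$ and $\lambda$ as in Lemma~\ref{lem:geometry}, and note that $0\le\lambda\le1$. By Lemmas~\ref{lem:assign} and~\ref{lem:geometry}, the output is fair and costs at most $2\OPT+(1+\kappa)T-\lambda U$. By Lemma~\ref{lem:local}, this is at most
\begin{align*}
2\OPT+(1+\kappa-\lambda)T+\lambda(1+\varepsilon)\OPT
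&\le\bigl(\alpha+2-\lambda(\alpha-1)+\kappa\alpha+\varepsilon\bigr)\OPT\\
&=\bigl(\alpha+2-2cx(\alpha-1)+cx^2(2\alpha-1)+\varepsilon\bigr)\OPT\\
&=\Bigl(\alpha+2-c\,\frac{(\alpha-1)^2}{2\alpha-1}+\varepsilon\Bigr)\OPT .
\end{align*}

The local search starts within a factor $\alpha$ of the unconstrained optimum, so it performs at most $(k/\delta)\ln\alpha$ replacements. Each round examines $(k|F|)^{O(\tau)}$ solutions. The rest of the algorithm solves $\ell^2$ transportation problems with $n$ sources and $k$ sinks.
\end{proof}

\begin{remark}\label{rem:line}
The local search cannot be omitted, even on the line. Take $k=3\ell$, $F=A$, and groups $G_1,\ldots,G_\ell,H_1,\ldots,H_\ell$ that are very far apart. Group $G_i$ has two points of each color. They all share one site, except for one point of color $i$ at distance $1$. Group $H_i$ consists of two sites at distance $\alpha/\ell$, each holding one point of every color. The unconstrained and the fair optimum both equal $\ell$. Opening both sites of each $G_i$ and one site of each $H_i$ has unconstrained cost $\alpha\ell$. With these centers, every $f_i$ costs $\alpha\ell+2(\ell-1)$, so the ratio is $\alpha+2-2/\ell$.

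Conversely, the ratio never exceeds $\alpha+2-2/\ell$, with or without local search. To see this, use the assignment $a\mapsto s(a)$ for $j=i$ in the proof of Lemma~\ref{lem:assign}, and the triangle inequality for $j\ne i$. For few colors, this simple bound is the better one. The gain in Theorem~\ref{thm:main} does not decay with $\ell$.
\end{remark}

To allow arbitrary centers, we use a theorem of Shenmaier~\cite{Shen}. For fixed $\varepsilon>0$ and finite $A\subset\mathbb{R}^d$, one can compute in polynomial time a set $F$ with the following property: for every $y\in\mathbb{R}^d$, some $y'\in F$ satisfies $\|a-y'\|_2\le(1+\varepsilon)\|a-y\|_2$ for all $a\in A$. Restricting the centers to $F$ thus increases the fair optimum by a factor of at most $1+\varepsilon$.

\begin{corollary}\label{cor:main}
Fair Euclidean $k$-median with centers anywhere in $\mathbb{R}^d$ admits a randomized polynomial time algorithm with ratio $3.534$ with high probability. It also admits a deterministic polynomial time algorithm with ratio $3.545$.
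\end{corollary}

\begin{proof}
Run the algorithm of~\cite{Byrka} repeatedly and keep the best solution. With high probability, its ratio $\alpha$ is at most $1.71955$ plus an arbitrarily small constant. Add its centers to the set $F$ above and apply Theorem~\ref{thm:main}. At $\alpha=1.71955$ the bound is less than $3.5339+\varepsilon$. For the deterministic claim, run the algorithm of~\cite{OpenAI} on $F$. At $\alpha=1+2/e$ the bound is less than $3.5442+\varepsilon$.
\end{proof}

\section{Other Objectives and Norms}\label{sec:other}

For $1<p,q<\infty$ define
\[
\sigma(p,q)=\min\{1/p,\ 1-1/p,\ 1/q,\ 1-1/q\}>0 .
\]
We need the following moment inequality. Inequalities of this kind go back to Williams and Wells~\cite{WW}; see also Naor and Oleszkiewicz~\cite{NO}. We include the standard proof.

\begin{fact}\label{fact:moment}
Let $1<p,q<\infty$, and let $X,X'$ be independent copies of a finitely supported random vector in $\mathbb{R}^d$. Then
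\[
\bigl(\E\|X-X'\|_q^p\bigr)^{1/p}\le2^{1-\sigma(p,q)}\bigl(\E\|X\|_q^p\bigr)^{1/p}.
\]
\end{fact}

\begin{proof}
Consider the linear operator $X\mapsto X-X'$ from $L_{p_0}(\Omega;\ell_{q_0}^d)$ to $L_{p_0}(\Omega^2;\ell_{q_0}^d)$, over the complex numbers, where $\Omega$ is a finite probability space. Its norm is at most $2$ for all $p_0,q_0\in[1,\infty]$. For $p_0=q_0=2$ it is at most $\sqrt2$, because $\E\|X-X'\|_2^2=2\E\|X\|_2^2-2\|\E X\|_2^2$. With $\theta=2\sigma(p,q)$, there are $p_0,q_0\in[1,\infty]$ such that $1/p=(1-\theta)/p_0+\theta/2$ and $1/q=(1-\theta)/q_0+\theta/2$. The Riesz--Thorin theorem for mixed norms~\cite{BP} bounds the norm at $(p,q)$ by $2^{1-\theta}\,2^{\theta/2}=2^{1-\sigma(p,q)}$.
\end{proof}

\paragraph{Fair $(k,p,q)$-Clustering for $p>1$}
Here no local search is needed, and $F$ may be infinite.

\begin{theorem}\label{thm:p}
Let $1<p,q<\infty$. An $\alpha$-approximation for unconstrained $(k,p,q)$-clustering yields an $(\alpha+2^{1-\sigma(p,q)})$-approximation for fair $(k,p,q)$-clustering. The reduction makes one call and solves $\ell^2$ transportation problems.
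\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} without the local search. By Lemma~\ref{lem:assign}, the bound $\|b-s(a)\|\le t_a+\|a-b\|$, and Minkowski's inequality, the cost is at most
\[
\Bigl(\sum_{a\in A}t_a^p\Bigr)^{1/p}+\Bigl(\sum_{C\in\mathcal C}|C|\cdot\E_C\|a-b\|^p\Bigr)^{1/p}.
\]
The first term is at most $\alpha\OPT$. Applying Fact~\ref{fact:moment} to $X=a-o(a)$ in each cluster bounds the second by $2^{1-\sigma(p,q)}\OPT$.
\end{proof}

\paragraph{Fair $k$-Median in $\ell_q$}
For $p=1$, Fact~\ref{fact:moment} holds with no constant below $2$, as a vector that is rarely nonzero shows. We apply it instead to the directions of the points, one scale at a time.

\begin{theorem}\label{thm:q}
Let $1<q<\infty$, $\alpha\ge1$ and $c_q=1-2^{-\sigma(2,q)}$. For fixed $\alpha$ and $\varepsilon\in(0,1)$, Algorithm~\ref{alg:main} is a polynomial time reduction that turns an $\alpha$-approximation for unconstrained $(k,1,q)$-clustering into an approximation for fair $(k,1,q)$-clustering with ratio
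\[
\alpha+2-c_q\,\frac{(\alpha-1)^2}{2\alpha-1}+\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $x=(\alpha-1)/(2\alpha-1)<1/2$, $\kappa=c_qx^2$ and $\lambda=2c_qx-c_qx^2\in[0,1]$. It suffices to prove \eqref{eq:cluster} for these values, since the proof of Theorem~\ref{thm:main} then applies with $c=c_q$.

We use the notation of Lemma~\ref{lem:geometry}, and may again assume $R>0$. The bounds \eqref{eq:t} and \eqref{eq:u} hold in every norm. They give $t_a\ge2(R-\bar r_a)$ and $u_a\le2\bar r_a$. Shortening the longer of the vectors $a,b$ to the length of the other shows that
\[
\|b-s(a)\|\le t_a+\|a-b\|\le t_a+r_a+r_b-\min\{r_a,r_b\}\bigl(2-\|\hat a-\hat b\|\bigr).
\]
Moreover, $\min\{r_a,r_b\}\ge\int_0^RI_aI_b\,d\rho$. Conditioned on $I_a=I_b=1$, the unit vectors $\hat a$ and $\hat b$ are independent and identically distributed. By Fact~\ref{fact:moment} with $p=2$, their expected distance is at most $2-2c_q$. Hence the right side of \eqref{eq:cluster} minus its left side is at least
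\[
\int_0^R\bigl(2c_qh^2+2\kappa(1-h)-2\lambda h\bigr)\,d\rho=\int_0^R2c_q(h-x)^2\,d\rho\ge0 .\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

We have shown that the ratio $\alpha+2$ for fair clustering with multiple colors can be improved for all $\alpha>1$, all finite $p$ and all $1<q<\infty$, with exact fairness and at most $k$ centers. For $k$-median, the reason is that a local optimum cannot be worst possible for the choice of centers and for the fair assignment at the same time.

The main open problem is to beat $\alpha+2$ in general metrics. Lemmas~\ref{lem:assign} and~\ref{lem:local} hold there, but the points of a cluster can all be at distance $1$ from its center and $2$ from each other, so our geometric savings disappear. In Euclidean spaces, we do not expect the constant $7/8$ to be optimal. It would be interesting to know whether the ratio $3+\varepsilon$ is achievable in every dimension, and whether a ratio below $3$ is possible when $\alpha$ is close to $1$.

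\end{document}
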